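\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\stat}{\alpha_r^{\rm STAT}}
\newcommand{\comp}{\alpha_r^{\rm COMP}}

\title{Depth--Size Tradeoffs for Large Independent Sets\\ in Dense Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

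\begin{abstract}
Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin showed that greedy algorithms are asymptotically optimal among online algorithms for finding independent sets in dense random $r$-uniform hypergraphs, and balanced independent sets in their $r$-partite analogues. We ask whether the sequential nature of these algorithms is necessary. Our measure is the depth of Boolean circuits with AND, OR and NOT gates of unbounded fan-in. The uniformity $r$ and the edge probability are fixed.

For the Erd\H{o}s--R\'enyi hypergraph with $r\ge3$ we find the answer up to constant factors. For all $d\ge9$ and $S\ge n^{r+2}$, the largest independent set that a circuit of depth $d$ and size $S$ can find with probability $1/2$ has size
\[
\Theta\Bigl(\min\bigl\{(d^2\log S)^{1/r},\ (\log n)^{1/(r-1)}\bigr\}\Bigr).
\]
Thus polynomial-size circuits of constant depth obtain a vanishing fraction of the greedy value, and the depth they need for a constant fraction is $\Theta((\log n)^{1/(2r-2)})$. For graphs, the formula holds when also $d\le\sqrt{\log S}/\log\log S$, and we determine the required depth within a factor $O(\sqrt{\log\log n})$.

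The $r$-partite model behaves differently: depth four and polynomial size suffice to reach any fixed fraction less than one of its online threshold. With a fixed number $m\ge r$ of parts, the depth that polynomial-size circuits need for a constant-factor approximation lies between $m-r$ and $2(m-r)+4$. All lower bounds are unconditional.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the parallel complexity of finding large independent sets in dense random hypergraphs. We consider the two models of Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin~\cite{DDKMS}. In $H_r(n,p)$, every $r$-subset of $[n]$ is a potential edge. In $H(r,n,p)$ there are $r$ parts of size $n$, the potential edges are the transversals, and we seek an independent set that is split among the parts in prescribed proportions $\gamma$. In both models the potential edges appear independently with a constant probability $p$.

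Put $b\coloneqq1/(1-p)$. It is proved in~\cite{DDKMS} that the independence number of $H_r(n,p)$, and the largest size that an online algorithm can reach, are with high probability (whp) asymptotic to
\[
\stat\coloneqq(r!\log_bn)^{1/(r-1)}\qquad\text{and}\qquad\comp\coloneqq((r-1)!\log_bn)^{1/(r-1)}.
\]
For $H(r,n,p)$ with equal proportions, the corresponding two thresholds have the same ratio $r^{1/(r-1)}$. Judged by this ratio, the models are alike.

Their optimal algorithms, however, are organized differently. In $H_r(n,p)$, each choice of the greedy algorithm depends on all earlier choices, so the chain of dependent decisions has length about $\comp$. In $H(r,n,p)$, the algorithm of~\cite{DDKMS} has $r$ stages, and if the parts are inspected one after another then the vertices of a part can be tested simultaneously. This leads to our question.

\begin{quote}
\emph{How many sequential steps does it take to reach the online threshold, and how large an independent set can be found in fewer?}
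\end{quote}

We count steps by the depth of a Boolean circuit with gates of unbounded fan-in, a standard measure of parallel time~\cite{SV}. For $H_r(n,p)$ with $r\ge3$ we determine the tradeoff between depth, size and solution quality up to constant factors. At polynomial size, the depth needed is of order $\sqrt{\comp}$. In $H(r,n,p)$, depth four is enough.

\subsection{Comparison between Online Algorithms and Shallow Circuits}

An online algorithm is limited in what it sees, but may adapt its choices many times. A shallow circuit has the opposite limitation. It reads the whole hypergraph at once and can compare polynomially many candidate solutions, but it has few opportunities to build on what it has found. The online lower bounds of~\cite{GKW,DKM,DDKMS} therefore do not apply to circuits. They also concern a different range. They rule out sets larger than the greedy value, whereas our lower bounds hold \emph{below} that value, where the problem is solvable in polynomial time.

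A related phenomenon has been predicted for low-degree polynomials. A conjecture from an AIM workshop, recorded in~\cite{GKW,DDKMS}, asserts that polynomials of degree $o(\log^2n)$ cannot reach size $0.9\log_2n$ in $G(n,1/2)$. For $r=2$, our results give an analogue for constant-depth polynomial-size circuits, with $O(\sqrt{\log n})$ in place of $0.9\log_2n$. We neither use nor prove that conjecture. Note that such circuits can compute the parity of any polylogarithmic number of bits, so they are not confined to degree $o(\log^2n)$.

\subsection{Summary of Main Results}

Formal statements appear in Section~\ref{sec:main}. Throughout, $r\ge2$ and $p\in(0,1)$ are fixed, $n$ is large, and $\log$ is the natural logarithm.

\begin{theorem}[Informal version of Theorems~\ref{thm:ach} and~\ref{thm:imp} and Corollary~\ref{cor:main}]\label{thm:inf1}
Let $r\ge3$, $d\ge9$ and $S\ge n^{r+2}$. The largest independent set that a circuit of depth $d$ and size $S$ can find in $H_r(n,p)$ with probability at least $1/2$ has size
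\[
\Theta\Bigl(\min\bigl\{(d^2\log S)^{1/r},\ (\log n)^{1/(r-1)}\bigr\}\Bigr).
\]
The same holds for $r=2$ provided that $d\le\sqrt{\log S}/\log\log S$.
\end{theorem}

Three special cases illustrate the theorem when $r\ge3$.
\begin{itemize}
\item At constant depth and polynomial size, the answer is $\Theta((\log n)^{1/r})$. One already obtains this order by cutting $[n]$ into disjoint sets in advance and checking whether one of them happens to be independent.
\item At polynomial size, reaching $\beta\comp$ takes depth $\Theta((\log n)^{1/(2r-2)})$ for every fixed $\beta\in(0,1)$. The chain of greedy decisions can thus be shortened to its square root, and no further.
\item At depths $9\le d\le\sqrt{\comp}$, reaching $\beta\comp$ takes size $n^{\Theta(\comp/d^2)}$.
\end{itemize}
For graphs, the depth needed to reach $\beta\log_bn$ at polynomial size is $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n})$.

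To interpolate between the two models, we allow a fixed number $m\ge r$ of parts, with each edge meeting $r$ different parts. The largest balanced independent set still has size of order $(\log n)^{1/(r-1)}$.

\begin{theorem}[Informal version of Theorems~\ref{thm:achpart} and~\ref{thm:imppart}]
In $H(r,n,p)$, for every fixed $\epsilon>0$, a polynomial-size circuit of depth four whp reaches $1-\epsilon$ times the online threshold. With $m\ge r$ parts, polynomial-size circuits of depth $2(m-r)+4$ find balanced independent sets of size $\Omega((\log n)^{1/(r-1)})$, while those of depth at most $m-r-1$ reach only $O((\log n)^{1/r})$.
\end{theorem}

So the strategy of spending one stage on each part uses, up to a constant factor, the least possible depth.

\subsection{Proof Overview}

The circuits run the greedy algorithm in $L$ rounds, each adding about $k/L$ of the $k$ vertices. Potential edges with a single new vertex are cheap to avoid, since all vertices can be tested in parallel. There are $O(k^r/L^2)$ potential edges with two or more new vertices, and a round deals with these by exhaustive search. This costs size $\exp(O(k^r/L^2))$.

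The lower bound finds a similar division into rounds in an arbitrary circuit. We give each vertex two independent versions and consider the hypergraphs obtained by switching any set of vertices to their second version. The success probability equals the expected number of sets $A$ such that, after $A$ is switched, $A$ is independent and is the output. We split each such $A$ into $d+2$ ordered blocks, one for each level of the circuit and two for the output. Call a potential edge \emph{tied} if the last block it meets contains at least two of its vertices. There are always $\Omega(k^r/d)$ tied edges. We show that $A$ and its blocks belong to a small family which can be computed \emph{without looking at the tied edges}. A union bound then shows that no member of the family is likely to be independent.

The $j$th block is chosen so that, once it and the earlier blocks are switched, all gates at level $j$ have degree at most $w$ as functions of the remaining vertices of $A$. Whenever a gate has larger degree, we name it, which costs a factor $S$, and use it to identify more than $w$ new vertices. The main step (Lemma~\ref{lem:step}) shows that identifying a vertex costs only $\exp(O(wk^{r-2}))$, apart from a factor $(\log S)^{O(d)}$. The reason is that the children of the gate have low degree, so they react to the new vertices with noticeable probability even when the unseen edges are replaced by random bits. The family therefore has size roughly $\exp(O(wk^{r-1}+(k/w)\log S))$. Taking $w$ to be a small multiple of $k/d$ gives the tradeoff.

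\paragraph{Origins of the method}
Following a circuit gate by gate as pieces of a planted structure are inserted, and controlling each gate through H\aa stad's switching lemma~\cite{Has86}, is due to Rossman~\cite{Ros08}. Identifying variables through the first violated clause comes from Razborov's encoding proof of the switching lemma~\cite{Raz}. Beame~\cite{Bea} measured the complexity of a restricted gate in vertices rather than edges. Naming one gate for each batch of variables is the device behind the multi-switching lemmas of~\cite{Has14,IMP}. Our contribution is a decoding that does not read the tied edges and that charges each vertex at only one level. These two features produce the correct dependence on $d$.

\subsection{Summary and Open Problems}

The models $H_r(n,p)$ and $H(r,n,p)$, with equal proportions, have the same gap between the optimum and the online threshold, but the depth needed to approach that threshold at polynomial size is unbounded in the first and constant in the second. Three questions remain.

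\paragraph{Graphs} Is depth $\Omega(\sqrt{\log n})$ necessary for a polynomial-size circuit to find an independent set of size $\Omega(\log n)$ in $G(n,1/2)$? Our proof loses a factor $(\log S)^{O(d)}$ for each vertex of the solution. For $r\ge3$ the solution has $O(\sqrt{\log n})$ vertices and the loss is harmless.

\paragraph{The exact number of layers} With $m$ parts, we place the critical depth between $m-r$ and $2(m-r)+4$. Does each additional part cost one layer or two?

\paragraph{Stronger gates} Does Theorem~\ref{thm:inf1} remain true if parity gates are allowed? The switching lemma is then unavailable.

\section{Main Results}\label{sec:main}

We begin with the hypergraph models.

\begin{definition}[Random hypergraphs and balanced sets]
In each of the following models, the edge set contains every potential edge independently with probability $p$.
\begin{itemize}
\item $H_r(n,p)$ has vertex set $V=[n]$, and all $r$-subsets are potential edges.
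\item For $m\ge r$, $H_r(m,n,p)$ has vertex set $V=V_1\sqcup\dots\sqcup V_m$ with $|V_i|=n$. Its potential edges are the $r$-sets with at most one vertex in each part. The case $m=r$ is $H(r,n,p)$.
\end{itemize}
Let $0<\gamma_1\le\dots\le\gamma_m$ be rationals with sum $1$. A set $A\subseteq V$ is \emph{$\gamma$-balanced} if the numbers $|A\cap V_i|$ are, in some order, $\gamma_1|A|,\dots,\gamma_m|A|$.
\end{definition}

Negations are free in our circuits, so by De Morgan's laws we lose nothing by using AND gates only.

\begin{definition}[Circuits]
A \emph{circuit} is a directed acyclic graph with an input node $x_e$ for every potential edge $e$, indicating whether $e$ is present. Every other node is a \emph{gate}. A gate has an ordered list of \emph{children} and computes the AND of one literal for each child, namely the child or its negation. Input nodes have level $0$, and the level of a gate is the least positive integer exceeding the levels of all its children. The \emph{depth} is the largest level. The \emph{size} is the number of nodes, including inputs. Each output bit is a node or its negation.
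\end{definition}

In our models every circuit has size at least $|V|$ when $n$ is large.

\begin{definition}
A \emph{$k$-output circuit} has $k\lceil\log_2|V|\rceil$ output bits, read as the names of $k$ vertices. It \emph{succeeds} if these vertices are distinct and form an independent set, which in the multipartite models must also be $\gamma$-balanced.
\end{definition}

\begin{remark}
The lower bounds extend to randomized circuits by fixing the random bits. The output format matters little. For $k=O(\log n)$, the first $k$ elements of a set can be extracted from its indicator vector in constant depth and polynomial size, since such circuits can count up to a logarithmic threshold~\cite{FKPS}.
\end{remark}

\subsection{Independent Sets in $H_r(n,p)$}

The achievability result is proved in Section~\ref{sec:ach}.

\begin{theorem}\label{thm:ach}
Fix $r\ge2$ and $p,\epsilon\in(0,1)$. There is $C=C(r,p)$ such that the following holds for all large $n$. For all integers $L\ge1$ and $1\le k\le(1-\epsilon)\comp$, some $k$-output circuit of depth at most $9L$ and size at most
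\[
n^{r+1}\exp(Ck^r/L^2)
\]
succeeds on $H_r(n,p)$ with probability at least $1-1/n$.
\end{theorem}

Our main result is the matching lower bound, proved in Section~\ref{sec:imp}.

\begin{theorem}\label{thm:imp}
Fix $r\ge2$ and $p\in(0,1)$. There are $c,C>0$ such that the following holds for all large $n$ and all $d\ge1$ and $S\ge n$. Suppose that
\[
k\ge C(d^2\log S)^{1/r},
\]
and if $r=2$ suppose also that $k\ge Cd^2\log\log S$. Then every $k$-output circuit of depth at most $d$ and size at most $S$ succeeds on $H_r(n,p)$ with probability at most $\exp(-ck^r/d)$.
\end{theorem}

For $d\ge9$, $S\ge n^{r+1}$ and $k\le(1-\epsilon)\comp$, this probability bound is optimal up to the value of $c$; see Remark~\ref{rem:luck}. Let $\alpha_r(d,S)$ be the largest $k$ for which some $k$-output circuit of depth at most $d$ and size at most $S$ succeeds on $H_r(n,p)$ with probability at least $1/2$.

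\begin{corollary}\label{cor:main}
Fix $r\ge2$ and $p\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge9$ and $S\ge n^{r+2}$, and if $r=2$ let $d\le\sqrt{\log S}/\log\log S$. Then, with implied constants depending only on $r$ and $p$,
\[
\alpha_r(d,S)=\Theta\Bigl(\min\bigl\{(d^2\log S)^{1/r},\ (\log n)^{1/(r-1)}\bigr\}\Bigr).
\]
\item Fix $a\ge r+2$ and $\beta\in(0,1)$. The least $d$ with $\alpha_r(d,n^a)\ge\beta\comp$ is $\Theta((\log n)^{1/(2r-2)})$ if $r\ge3$. If $r=2$, it is $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first moment bound shows that, for $k\ge2\stat$,
\begin{equation}\label{eq:first}
\P[H_r(n,p)\text{ has an independent $k$-set}]\le n^kb^{-\binom kr}=\exp(-\Omega(k^r)).
\end{equation}
Together with Theorem~\ref{thm:imp}, this gives the upper bound in (i). For the lower bound, apply Theorem~\ref{thm:ach} with $\epsilon=1/2$ and $L=\lfloor d/9\rfloor\ge d/18$, noting that $\log(S/n^{r+1})\ge(\log S)/(r+2)$.

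For (ii), let $k=\lceil\beta\comp\rceil$, so that $k^r=\Theta(k\log n)$. Theorem~\ref{thm:ach}, with $L$ a large multiple of $\sqrt k$, gives the upper bounds. Theorem~\ref{thm:imp} forces $d=\Omega(\sqrt k)$ if $r\ge3$, and $d=\Omega(\sqrt{k/\log\log n})$ if $r=2$.
\end{proof}

\subsection{Balanced Independent Sets in $H_r(m,n,p)$}

Here $m$ and $\gamma$ are fixed, and $k$ ranges over positive integers for which every $\gamma_ik$ is an integer. Define
\[
\Gamma\coloneqq\sum_{\substack{J\subseteq[m-1]\\|J|=r-1}}\ \prod_{i\in J}\gamma_i
\qquad\text{and}\qquad
\alpha_{m,\gamma}\coloneqq\Bigl(\frac{\log_bn}{\Gamma}\Bigr)^{1/(r-1)}.
\]
For $m=r$, this is the online threshold found in~\cite{DDKMS}. For every $m$ it is within a constant factor of the optimum, since
\begin{equation}\label{eq:firstpart}
\P[H_r(m,n,p)\text{ has a $\gamma$-balanced independent $k$-set}]\le(mn)^kb^{-(\gamma_1k)^r}.
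\end{equation}

\begin{theorem}\label{thm:achpart}
Fix $m\ge r\ge2$, $\gamma$, and $p,\epsilon\in(0,1)$. For large $n$ and $k\le(1-\epsilon)\alpha_{m,\gamma}$, some $k$-output circuit of depth at most $2(m-r)+4$ and size $O(n^r)$ succeeds on $H_r(m,n,p)$ with probability at least $1-\exp(-n^{\epsilon/2})$.
\end{theorem}

\begin{theorem}\label{thm:imppart}
Fix $r\ge2$, $m\ge r+2$, $\gamma$, and $p\in(0,1)$. There are $c,C>0$ such that the following holds for large $n$ and all $S\ge mn$. If $k\ge C(\log S)^{1/r}$, then every $k$-output circuit of depth at most $m-r-1$ and size at most $S$ succeeds on $H_r(m,n,p)$ with probability at most $\exp(-ck^r)$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:part}.

\section{Further Background}

\subsection{Greedy Algorithms on Random Graphs and Hypergraphs}

Grimmett and McDiarmid~\cite{GM} analyzed the greedy algorithm on dense random graphs, and Karp~\cite{Karp} asked whether an efficient algorithm can improve on it by a constant factor. Gamarnik, K{\i}z{\i}lda\u{g} and Warnke~\cite{GKW} showed that online algorithms cannot. This was extended to bipartite graphs in~\cite{DKM} and to hypergraphs in~\cite{DDKMS}. The parallel running time of the greedy algorithm on random graphs was studied by Coppersmith, Raghavan and Tompa~\cite{CRT} and by Calkin and Frieze~\cite{CF}. Those works analyze particular procedures for computing one particular maximal independent set. Our lower bounds allow any circuit and any independent set of the required size.

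\subsection{Lower Bounds for Small-Depth Circuits}

For deciding in the worst case whether a graph has a $k$-clique, with $k\le\log n$, Lynch~\cite{Lyn} proved that depth-$d$ circuits need size $n^{\Omega(\sqrt{k/d^3})}$, and Beame~\cite{Bea} improved this to $n^{\Omega(k/d^2)}$. For fixed $k$ and $d$, Rossman~\cite{Ros08} removed the dependence of the exponent on $d$, by studying random graphs at the threshold for containing a $k$-clique. See~\cite{Ama,LRR,Chu} for hypercliques and other patterns, and~\cite{GMZ} for much larger cliques.

Beame's bound is the closest in form to ours, which is also $n^{\Omega(k/d^2)}$ when $r\ge3$ and $k=\Theta(\comp)$. His theorem does not yield ours. It concerns a decision problem for which no polynomial-size circuits of any depth are known when $k$ grows. We treat a search problem on random inputs, with many solutions and a polynomial-time algorithm, for which the factor $1/d^2$ is the truth.

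Gamarnik, Jagannath and Wein~\cite{GJW} proved circuit lower bounds for search problems, including independent sets in sparse random graphs. They use the overlap gap property, which obstructs algorithms above the greedy value. We know of no earlier superpolynomial lower bound for small-depth circuits below the greedy value in dense random graphs or hypergraphs. Finally, Theorems~\ref{thm:achpart} and~\ref{thm:imppart} exhibit an average-case depth hierarchy. Much finer hierarchies are known for functions designed for that purpose~\cite{RST}.

\section{Independent Sets in $H_r(n,p)$}

\subsection{Achievability Result}\label{sec:ach}

We prove Theorem~\ref{thm:ach}. Put $t\coloneqq\lceil k/L\rceil$ and $\lambda\coloneqq\log^2n$. Divide the indices $1,\dots,k$ into at most $L$ consecutive \emph{rounds} of at most $t$ indices. If $s$ indices precede the round that contains $i$, set
\[
a_i\coloneqq\binom s{r-1},\qquad a_i'\coloneqq\binom{i-1}{r-1}-a_i\le(t-1)k^{r-2}.
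\]
Reserve for index $i$ a collection of $\mu_i\coloneqq\lceil\lambda b^{a_i'}\rceil$ \emph{buckets}, each with $\lceil\lambda b^{a_i}\rceil$ vertices. All buckets can be chosen disjoint, since their total size is at most
\[
4k\lambda^2b^{\binom{k-1}{r-1}}\le4k\lambda^2n^{1-\epsilon}\le n.
\]
Let $I$ be the set chosen in the earlier rounds. A round consists of two operations.
\begin{enumerate}
\item \emph{Filter.} In every bucket of the round, the \emph{candidate} is the first vertex that forms no edge with $r-1$ vertices of $I$.
\item \emph{Search.} Consider all ways to choose one bucket for each index of the round. Take the first choice whose candidates form an independent set together with $I$, and add them to $I$.
\end{enumerate}

Condition on the success of the earlier rounds and on the edges among their buckets. A given bucket lacks a candidate with probability at most $(1-b^{-a_i})^{\lambda b^{a_i}}\le e^{-\lambda}$. The filter reads no potential edge with two or more vertices in the current buckets. To see that the search succeeds, choose candidates one index at a time. Each of the $\mu_i$ candidates for index $i$ must avoid $a_i'$ potential edges, which have not been read and which differ from one candidate to another. All of them fail with probability at most $e^{-\lambda}$. The total failure probability is at most $(n+k)e^{-\lambda}\le1/n$.

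To implement a round, keep an indicator $\sigma_u$ of the event $u\in I$ for each vertex $u$ in an earlier bucket. A vertex $v$ forms no edge with $I$ exactly when
\begin{equation}\label{eq:filter}
\bigwedge_{T}\neg\Bigl(x_{T\cup\{v\}}\wedge\bigwedge_{u\in T}\sigma_u\Bigr)
\end{equation}
holds, where $T$ runs over the $(r-1)$-sets of such vertices $u$. This takes two layers, and a third marks the first such $v$ in each bucket. For every choice of buckets, a formula of the same kind tests independence with two layers and $O(n^r)$ gates. One layer marks the first good choice, and two more compute the new indicators $\sigma_v$. So a round has eight layers. At the end, each bit in the name of the $i$th vertex is an OR of indicators. The depth is at most $8L+1\le9L$.

Since $t-1\le k/L$, the logarithm of the number of choices in a round is at most
\[
t\log(2\lambda)+t(t-1)k^{r-2}\log b\le Ck^r/L^2+O((\log\log n)^2).
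\]
Hence the size is at most $n^{r+1}\exp(Ck^r/L^2)$ for large $n$. \qed

\begin{remark}\label{rem:luck}
Use only one bucket for each index. The circuit then has depth at most $9L$ and size at most $n^{r+1}$, and it succeeds with probability at least $(1-ke^{-\lambda})b^{-\sum_ia_i'}\ge\frac12b^{-k^r/L}$.
\end{remark}

\subsection{Impossibility for Shallow Circuits}\label{sec:imp}

We work in a setting that covers all of our models. Let $V$ be a set of $\nu$ vertices, let $\cE\subseteq\binom Vr$ be the set of potential edges, and let $H$ contain each of them independently with probability $p$. Write $\cE[X]$ for the potential edges inside $X$. Let $\cF$ be a nonempty family of $k$-subsets of $V$. A $k$-output circuit succeeds if it outputs a member of $\cF$ that is independent in $H$.

\begin{definition}
Given an ordered partition of a set $A$ into possibly empty blocks, call $e\in\cE[A]$ \emph{tied} if the last block that meets $e$ contains at least two vertices of $e$. Let $\Phi(L)$ be the least number of tied edges, over all $A\in\cF$ and all ordered partitions of $A$ into $L$ blocks.
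\end{definition}

\begin{theorem}\label{thm:general}
There is $C_0=C_0(r,p)$ such that the following holds for large $\nu$. Let $1\le k\le\log^2\nu$, $d\ge1$ and $w\ge r$ be integers, and let $S\ge\nu$. Every $k$-output circuit of depth at most $d$ and size at most $S$ succeeds with probability at most
\[
\exp\Bigl(C_0\Bigl(wk^{r-1}+\frac kw\log S+kd\log\log S\Bigr)\Bigr)\,b^{-\Phi(d+2)}.
\]
\end{theorem}

We first deduce the main lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
By~\eqref{eq:first} we may assume that $k<2\stat$. Then $k\le\log^2n$ and $k^{r-1}=O(\log S)$. The hypothesis $k^r\ge C^rd^2\log S$ now gives $k=\Omega(C^rd^2)$, so $k/d$ exceeds any desired constant when $C$ is large.

Let $L=d+2\le3d$. Given a partition of a $k$-set into $L$ ordered blocks, list its vertices block by block. By convexity, and since $k\ge4L$, at least
\[
\frac k4\Bigl(\frac k{2L}-1\Bigr)\ge\frac{k^2}{16L}
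\]
pairs among the last $\lceil k/2\rceil$ vertices lie in a common block. Such a pair forms a tied edge with any $r-2$ of the first $\lfloor k/2\rfloor$ vertices. Hence $\Phi(d+2)\log b\ge2ck^r/d$ for some $c=c(r,p)>0$.

Take $w=\lceil\delta k/d\rceil$ with $\delta=c/(4C_0)$. For large $C$ we have $r\le w\le2\delta k/d$, and so
\[
C_0wk^{r-1}\le\frac c2\cdot\frac{k^r}d,\qquad\frac kw\log S\le\frac{d\log S}\delta\le\frac1{\delta C^r}\cdot\frac{k^r}d.
\]
If $r\ge3$, then $k=O(\sqrt{\log S})$, whence $kd\log\log S\le d\log S\le C^{-r}k^r/d$ for large $n$. If $r=2$, the additional hypothesis gives $kd\log\log S\le C^{-1}k^2/d$. For large $C$, the bound in Theorem~\ref{thm:general} is therefore at most $\exp(-ck^r/d)$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:general}. Fix its parameters and a circuit. Implied constants depend only on $r$ and $p$. Set
\[
\rho\coloneqq\min\{p,1-p\},\qquad\theta\coloneqq\rho^{wk^{r-2}},\qquad D\coloneqq\lceil C_1(\log S+k\log\nu+k^r)\rceil,\qquad\Delta\coloneqq4D(10D)^d,
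\]
where $C_1=C_1(r,p)\ge r$ is large. Since $k\le\log^2\nu$ and $\nu\le S$, we have $\log\Delta=O(d\log\log S)$.

\subsubsection{Correlated Random Hypergraph Families}

Let $\xi=(\xi_{e,F})$ be an array of independent $\mathrm{Ber}(p)$ variables, indexed by $e\in\cE$ and $F\subseteq e$. For $X\subseteq V$ define
\[
H(X)\coloneqq\{e\in\cE:\xi_{e,\,e\cap X}=1\}.
\]
Every $H(X)$ has the law of $H$. We call $\zeta_e\coloneqq\xi_{e,e}$ the \emph{inner bit} of $e$. It affects $H(X)$ only when $e\subseteq X$.

Call $A\in\cF$ a \emph{solution} if the circuit outputs $A$ on $H(A)$, in some order, and $\zeta_e=0$ for all $e\in\cE[A]$. The second condition says that $A$ is independent in $H(A)$. Summing over $A$ gives
\begin{equation}\label{eq:solutions}
\P[\text{the circuit succeeds}]=\E[\text{number of solutions}].
\end{equation}

For a node $g$, let $g(X)$ be its value on $H(X)$. If $y$ assigns bits to a set of potential edges containing $\cE[X]$, let $H(X;y)$ and $g(X;y)$ be the hypergraph and the value obtained when the inner bits are replaced by $y$. These do not depend on $\zeta$, and they depend on $y$ only through its restriction $y|_X$ to $\cE[X]$.

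For a real function $f$ on subsets of $V$, define
\[
\partial_Bf(X)\coloneqq\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}f(X\triangle B').
\]
We write $\partial_Bg(X;y)$ when $f=g(\,\cdot\,;y)$. For pairwise disjoint $X,W,B$, the definition and M\"obius inversion give
\begin{align}
\partial_{B\cup W}f(X)&=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\,\partial_Bf(X\cup W'),\label{eq:d1}\\
\partial_Bf(X\cup W)&=\sum_{W'\subseteq W}\partial_{B\cup W'}f(X).\label{eq:d2}
\end{align}

\subsubsection{Lists and Records}

We first define the lists from which the pieces of a solution will be drawn. Let $h$ be a node, let $K\subseteq P\subseteq V$ with $|P|\le k$, and let $y\in\{0,1\}^{\cE[P]}$. Take independent $\mathrm{Ber}(p)$ variables $\eta=(\eta_e)_{e\in\cE}$, independent of $\xi$, and put
\begin{equation}\label{eq:z}
z_e\coloneqq
\begin{cases}
y_e&\text{if }e\subseteq P,\\
\zeta_e&\text{if }e\not\subseteq P\text{ and }|e\setminus K|=1,\\
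\eta_e&\text{if }e\not\subseteq P\text{ and }|e\setminus K|\ge2.
\end{cases}
\end{equation}
For $1\le s\le k$, define the \emph{list}
\[
\cL_s(h,K,P,y)\coloneqq\Bigl\{N\in\tbinom{V\setminus P}s:\ \P_\eta[\partial_Nh(P;z)\ne0]\ge\theta^s\Bigr\}.
\]
This is a function of $\xi$ which involves the inner bit $\zeta_e$ only if $|e\setminus K|=1$. Call the list \emph{short} if it has at most $(2\Delta/\theta)^s$ members.

A \emph{record} consists of the following data, none of which refers to $\xi$.
\begin{enumerate}[label=(R\arabic*)]
\item A chain $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_{d+2}$ with $K_{d+2}\in\cF$. The sets $K_j\setminus K_{j-1}$ are the \emph{blocks}, and $K_{d+2}$ is the \emph{top}.
\item\label{R2} For each $1\le j\le d$, an ordered partition of the $j$th block into \emph{segments} $Z$ with $w<|Z|\le2w$, and an ordered partition of each segment into nonempty \emph{steps}. Let $M$ be the union of $K_{j-1}$ and the segments preceding $Z$ in its block. The segment $Z$ carries a label $(g,U,y)$, where $g$ is a gate, $U\subseteq Z$, and $y\in\{0,1\}^{\cE[M\cup Z]}$ satisfies $y_e=0$ whenever $|e\cap Z|\le1$.
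\item\label{R3} An ordered partition of block $d+1$ into nonempty \emph{steps}, each labelled by an output node.
\end{enumerate}

Given $\xi$, we attach a list to each step $N$.
\begin{itemize}
\item Suppose that $N$ lies in a segment $Z$ as in~\ref{R2}. Let $Z^-$ be the union of the steps of $Z$ before $N$, and put $P=M\cup(U\cap Z^-)$. If $g(P;y)=1$, let $h=g$. Otherwise let $h$ be the first child of $g$ whose literal is false on $H(P;y)$. The list of $N$ is $\cL_{|N|}(h,K_{j-1},P,y|_P)$.
\item Suppose that $N$ is as in~\ref{R3} and has label $h$. Let $P$ be the union of $K_d$ and the earlier steps of block $d+1$. The list of $N$ is $\cL_{|N|}(h,K_d,P,0)$.
\end{itemize}
The record is \emph{valid} if every step belongs to its list, all of these lists are short, and the circuit outputs $K_{d+2}$ on $H(K_{d+1};0)$.

We need three propositions, whose proofs occupy the next three subsections.

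\begin{proposition}\label{prop:short}
With probability at least $1-\nu^{-k}b^{-k^r}$, all lists are short.
\end{proposition}

\begin{proposition}\label{prop:exist}
If all lists are short, then every solution is the top of a valid record.
\end{proposition}

\begin{proposition}\label{prop:count}
For every $\xi$, the number of valid records is at most
\[
\exp\Bigl(O\Bigl(wk^{r-1}+\frac kw\log S+kd\log\log S\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a record $\cR$ with top $A$, and consider the edges that are tied with respect to its $d+2$ blocks. We claim that the validity of $\cR$ does not depend on their inner bits. The choice of the nodes $h$, and the output on $H(K_{d+1};0)$, involve no inner bits at all. The list of a step in block $j$ involves $\zeta_e$ only if $|e\setminus K_{j-1}|=1$. If such an $e$ lies in $A$, then the last block meeting $e$ contains exactly one of its vertices, so $e$ is not tied. This proves the claim, and hence
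\[
\P\bigl[\cR\text{ is valid and }\zeta_e=0\text{ for all }e\in\cE[A]\bigr]\le b^{-\Phi(d+2)}\,\P[\cR\text{ is valid}].
\]
There are never more than $\nu^k$ solutions. By~\eqref{eq:solutions} and Propositions~\ref{prop:short} and~\ref{prop:exist}, the success probability is at most
\[
b^{-k^r}+b^{-\Phi(d+2)}\,\E[\text{number of valid records}].
\]
Since $\Phi(d+2)\le k^r$, Proposition~\ref{prop:count} completes the proof.
\end{proof}

\subsubsection{Short Lists: Proof of Proposition~\ref{prop:short}}

A \emph{$q$-random restriction} treats Boolean variables independently, leaving each free with probability $q$ and otherwise setting it to a uniformly random bit. We use H\aa stad's switching lemma in the following form.

\begin{lemma}[\cite{Has86}; see {\cite[Section~4.4]{OD}}]\label{lem:switch}
Let $f$ be computed by a CNF whose clauses have at most $D$ literals. After a $q$-random restriction, the decision tree depth of $f$ is at least $t$ with probability at most $(5qD)^t$.
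\end{lemma}

\begin{lemma}\label{lem:few}
Let $h$ be a node and $s\ge1$. For $X\subseteq V$, let $Y(X)$ be the number of $s$-sets $N\subseteq V$ with $\partial_Nh(X)\ne0$. For every fixed $X$,
\[
\P[Y(X)>\Delta^s]\le\nu^sS2^{-D}.
\]
\end{lemma}

\begin{proof}
Replacing $\xi_{e,F}$ by $\xi_{e,\,F\triangle(e\cap X)}$ preserves the law of $\xi$, so the law of $Y(X)$ does not depend on $X$. It therefore suffices to prove the bound for fixed $\xi$ and uniformly random $X$.

Regard each node as a Boolean function of the $\nu$ indicator bits of $X$. An input node depends on at most $r\le D$ of them. If the children of a gate have decision trees of depth at most $D$, then the gate is a CNF with clauses of size at most $D$. Apply $d$ successive $1/(10D)$-random restrictions, using Lemma~\ref{lem:switch} at the $j$th application for the gates of level $j$. Their composition is a $q$-random restriction with $q=(10D)^{-d}$. Except with probability $S2^{-D}$, it leaves $h$ with a decision tree of depth at most $D$.

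Realize this restriction by choosing a set $R$ of free vertices at rate $q$, independently of $X$, and fixing the other bits according to $X$. Let $Y_R$ count the $s$-sets $N\subseteq R$ with $\partial_Nh(X)\ne0$.

We claim that a tree of depth at most $D$ forces $Y_R\le(2D)^s$. The restricted function is the sum of the indicators of its accepting paths. If $\partial_Nh(X)\ne0$, then the same derivative of some path indicator is nonzero. That path queries every vertex of $N$, and its other answers agree with $X$. So $N$ can be recovered from the positions of its $s$ queries on the path and the answers to them. There are at most $\binom Ds2^s\le(2D)^s$ possibilities, as claimed. Thus $\P[Y_R>(2D)^s]\le S2^{-D}$.

On the other hand, given any $X$ with $Y(X)>\Delta^s$, the mean of $Y_R$ exceeds $(q\Delta)^s=(4D)^s\ge(2D)^s+1$. Since $Y_R\le\nu^s$, the conditional probability that $Y_R>(2D)^s$ is at least $\nu^{-s}$. The two estimates together prove the lemma.
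\end{proof}

Now fix the parameters of a list $\cL=\cL_s(h,K,P,y)$. Let $Y'$ be the value of $Y(P)$ when the inner bits are replaced by the vector $z$ in~\eqref{eq:z}. By the definition of $\cL$,
\[
\theta^s|\cL|\le\E_\eta[Y']\le\Delta^s+\nu^s\,\P_\eta[Y'>\Delta^s].
\]
If $\cL$ is not short, it follows that $\P_\eta[Y'>\Delta^s]\ge\nu^{-s}$.

Over the randomness of both $\xi$ and $\eta$, the modified array has the law of $\xi$ conditioned on $\zeta|_P=y$. This event has probability at least $\rho^{k^r}$. By Markov's inequality and Lemma~\ref{lem:few},
\[
\P[\cL\text{ is not short}]\le\nu^{2s}\rho^{-k^r}S2^{-D}.
\]
There are at most $kS(\nu+1)^k2^{k+k^r}$ choices of $(s,h,K,P,y)$. For large $C_1$, a union bound proves Proposition~\ref{prop:short}. \qed

\subsubsection{Constructing a Record: Proof of Proposition~\ref{prop:exist}}

Fix $\xi$ for which all lists are short, and fix a solution $A$. For $K\subseteq A$, call $y\in\{0,1\}^{\cE[A]}$ \emph{$K$-admissible} if $y_e=0$ whenever $|e\setminus K|\le1$. Call a node $g$ \emph{$K$-low} if
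\[
\partial_Bg(K;y)=0\qquad\text{for all $K$-admissible $y$ and all $B\subseteq A\setminus K$ with $|B|>w$.}
\]
Input nodes are $\emptyset$-low, because $x_e(X;y)$ depends on $X$ only through $X\cap e$, and $r\le w$. Moreover, a $K$-low node is $K'$-low whenever $K\subseteq K'\subseteq A$. This follows from~\eqref{eq:d2}, since every $K'$-admissible assignment is $K$-admissible.

The next lemma supplies the steps of the record.

\begin{lemma}\label{lem:step}
Let $K\subseteq P\subseteq A$ and $T\subseteq A\setminus P$, and let $y$ be $K$-admissible. Let $h$ be a node such that either
\begin{enumerate}[label=(\alph*)]
\item $h$ is $K$-low, or
\item $h$ is a gate whose children are all $K$-low, and $h(P;y)=1$.
\end{enumerate}
Suppose that $X\mapsto h(P\cup X;y)$ is not constant on the subsets of $T$. Then some $N\subseteq T$ with $1\le|N|\le w$ belongs to $\cL_{|N|}(h,K,P,y|_P)$.
\end{lemma}

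\begin{proof}
Let $\cY$ be the set of $K$-admissible $y'$ with $y'|_P=y|_P$. This is a subcube of $\{0,1\}^{\cE[A]}$, whose \emph{free coordinates} are the $e\in\cE[A]$ with $e\not\subseteq P$ and $|e\setminus K|\ge2$. Note that $H(P;y')=H(P;y)$ for all $y'\in\cY$.

Choose an inclusion-minimal $N\subseteq T$ such that $h(P\cup N;y^*)\ne h(P;y)$ for some $y^*\in\cY$. Such a set exists by hypothesis, and it is nonempty. In case (a) let $f=h$. In case (b) let $f$ be a child of $h$ whose literal is false on $H(P\cup N;y^*)$. In both cases $f$ is $K$-low. Also, on any hypergraph where the value of $f$ differs from $f(P;y)$, the value of $h$ differs from $h(P;y)$.

By minimality, $h(P\cup N';y')=h(P;y)$ for all $N'\subsetneq N$ and $y'\in\cY$. Hence the same holds for $f$. For all $y'\in\cY$ we get
\[
\partial_Nh(P;y')=h(P\cup N;y')-h(P;y),\qquad\partial_Nf(P;y')=f(P\cup N;y')-f(P;y).
\]
Put $Q(y')\coloneqq\partial_Nf(P;y')$. Then $Q(y^*)\ne0$, and $Q(y')\ne0$ implies $\partial_Nh(P;y')\ne0$.

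Since $f$ is $K$-low, identity~\eqref{eq:d2} gives
\[
Q(y')=\sum_{\substack{N\subseteq B\subseteq N\cup(P\setminus K)\\|B|\le w}}\partial_Bf(K;y').
\]
The sum cannot be empty, so $|N|\le w$. The term indexed by $B$ depends only on coordinates $e\subseteq K\cup B$. A free coordinate of this kind contains a vertex of $N$ and a second vertex of $B$, so there are at most $\ell\coloneqq|N|wk^{r-2}$ of them. Therefore $Q$ is a nonzero multilinear polynomial of degree at most $\ell$ in the free coordinates.

At independent $\mathrm{Ber}(p)$ inputs, such a polynomial is nonzero with probability at least $\rho^\ell=\theta^{|N|}$. Indeed, take a monomial of maximum degree. However the other variables are set, its coefficient is unchanged, so some setting of its at most $\ell$ variables gives a nonzero value.

Finally, $\zeta$ vanishes on $\cE[A]$ because $A$ is a solution. Thus, for the vector $z$ in~\eqref{eq:z} built from $K$, $P$ and $y|_P$, the restriction $z|_A$ is the element of $\cY$ whose free coordinates are given by $\eta$. We conclude that $\P_\eta[\partial_Nh(P;z)\ne0]\ge\theta^{|N|}$.
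\end{proof}

\paragraph{Blocks $1$ to $d$}
We construct $K_1\subseteq\dots\subseteq K_d\subseteq A$ so that all nodes of level at most $j$ are $K_j$-low. This holds for $j=0$. Given $K_{j-1}$, start with $M=K_{j-1}$. As long as some gate $g$ of level $j$ is not $M$-low, we form a new segment as follows.

Choose an $M$-admissible $y$ and a set $B\subseteq A\setminus M$ with $|B|>w$ and $\partial_Bg(M;y)\ne0$. Starting from $U=Z=\emptyset$, we grow sets $U\subseteq Z\subseteq B$ while maintaining
\begin{equation}\label{eq:inv}
\partial_{B\setminus Z}\,g(M\cup U;y)\ne0.
\end{equation}
Suppose that $|Z|\le w$. Put $P=M\cup U$ and $T=B\setminus Z$. Then $T$ is nonempty, and~\eqref{eq:inv} shows that $g(P\cup X;y)$ takes both values as $X$ ranges over the subsets of $T$. We apply Lemma~\ref{lem:step} with $K=K_{j-1}$, which is permitted because $y$ is also $K_{j-1}$-admissible.
\begin{itemize}
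\item If $g(P;y)=1$, use case (b) with $h=g$.
\item Otherwise let $h$ be the first child of $g$ whose literal is false on $H(P;y)$. That literal is true wherever $g$ is true, so $h(P\cup X;y)$ is not constant. Use case (a).
\end{itemize}
We obtain a step $N\subseteq T$ with $1\le|N|\le w$ that belongs to $\cL_{|N|}(h,K_{j-1},P,y|_P)$. By~\eqref{eq:d1} and~\eqref{eq:inv}, there is $N'\subseteq N$ with $\partial_{T\setminus N}\,g(P\cup N';y)\ne0$. Replace $Z$ by $Z\cup N$ and $U$ by $U\cup N'$. This preserves~\eqref{eq:inv}.

When $|Z|$ first exceeds $w$, it is at most $2w$. Declare $Z$ a segment with label $(g,U,y|_{M\cup Z})$. The label satisfies~\ref{R2} because $y$ is $M$-admissible, and the lists just used are exactly those attached to the steps of $Z$. Now replace $M$ by $M\cup Z$.

Since $M$ grows inside $A$, eventually all gates of level $j$ are $M$-low. Set $K_j=M$. The nodes of lower level are $K_j$-low as well.

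\paragraph{The last two blocks}
All output nodes are $K_d$-low. Start with $P=K_d$. While some output node $h$ has $h(P;0)\ne h(A;0)$, apply case (a) of Lemma~\ref{lem:step} with $K=K_d$, $T=A\setminus P$ and $y=0$. Make the resulting set $N$ a step with label $h$, and add it to $P$. When this process stops, set $K_{d+1}=P$ and $K_{d+2}=A$.

The circuit has the same output on $H(K_{d+1};0)$ as on $H(A;0)=H(A)$, namely $A$. Every step lies in its list, and all lists are short. The record is therefore valid. \qed

\subsubsection{Counting Records: Proof of Proposition~\ref{prop:count}}

Fix an order on $V$. Given a record, enumerate $K_{d+1}$ step by step, using this order inside each step. The \emph{shape} of the record is obtained by discarding the last block and replacing every vertex by its position in this enumeration. In the shape, we regard each assignment $y$ as a function on $r$-sets of positions, equal to $0$ on sets that do not come from potential edges. A shape is specified by the following choices.
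\begin{itemize}
\item The number of positions and, for each position, its block, whether it begins a step, whether it begins a segment, and whether it lies in the set $U$ of its segment. There are at most $(k+1)(8(d+1))^k$ choices.
\item One gate for each segment. There are at most $k/w$ segments, and so at most $S^{k/w}$ choices.
\item The assignments $y$. For a segment $Z$, at most $\binom{|Z|}2k^{r-2}\le|Z|wk^{r-2}$ bits can be nonzero. There are at most $2^{wk^{r-1}}$ choices in all.
\item One output node for each step of block $d+1$. There are at most $(k\lceil\log_2\nu\rceil)^k$ choices.
\end{itemize}
Now fix $\xi$ and a shape. The list attached to a step is determined by the vertices in the earlier steps. In a valid record that list is short, so a step of size $s$ can be chosen in at most $(2\Delta/\theta)^s$ ways. Once all steps are chosen, the top is determined as the output on $H(K_{d+1};0)$. Each shape thus belongs to at most
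\[
(2\Delta/\theta)^k=\exp\bigl(O(kd\log\log S+wk^{r-1})\bigr)
\]
valid records. Multiplying by the number of shapes proves the proposition, and with it Theorem~\ref{thm:general}. \qed

\section{Balanced Independent Sets in $H_r(m,n,p)$}\label{sec:part}

\subsection{Achievability Result}

We prove Theorem~\ref{thm:achpart}. The circuit is a parallel form of the staged greedy algorithm of~\cite{DDKMS}, with the parts taken in a fixed order.

For each $i<r$, select a fixed set of $\gamma_ik$ vertices in $V_i$. These sets span no potential edge. Then, for $j=r,\dots,m$, divide $V_j$ into $\gamma_jk$ buckets, each of size at least $\lfloor n/k\rfloor$. Call $v\in V_j$ \emph{compatible} if it forms no edge with the vertices selected from $V_1,\dots,V_{j-1}$. Select the first compatible vertex of each bucket. No edge has two vertices in one part. So if every bucket has a compatible vertex, the result is a $\gamma$-balanced independent set of size $k$.

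Given the earlier selections, the vertices of $V_j$ are compatible independently, each with probability at least $b^{-\Gamma k^{r-1}}\ge n^{\epsilon-1}$. The failure probability is at most
\[
k\exp\bigl(-\lfloor n/k\rfloor n^{\epsilon-1}\bigr)\le\exp(-n^{\epsilon/2}).
\]

Let $\chi_v$ indicate that $v$ is compatible. It is given by~\eqref{eq:filter}, with $T$ ranging over the $(r-1)$-sets in earlier parts that form a potential edge with $v$. In the first $r-1$ parts the indicators $\sigma_u$ are constants, which we eliminate. In the other parts, $\sigma_u=\chi_u\wedge\bigwedge_{u'}\neg\chi_{u'}$, where $u'$ runs over the earlier vertices in the bucket of $u$. Substituting this conjunction into the inner AND of~\eqref{eq:filter} adds no depth. Each of the $m-r+1$ stages therefore uses two layers. One further layer computes the indicators $\sigma_v$, and another computes the output bits. The depth is at most $2(m-r)+4$, and there are $O(n^r)$ nodes. \qed

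\subsection{Impossibility for Shallow Circuits}

We apply Theorem~\ref{thm:general} with $\nu=mn$ and with $\cF$ the family of $\gamma$-balanced $k$-sets. Only the number of tied edges needs a new estimate.

\begin{lemma}\label{lem:tied}
If $L\le m-r+1$, then $\Phi(L)\ge(\gamma_1k/m)^r$.
\end{lemma}

\begin{proof}
Take $A\in\cF$ with an ordered partition into $L$ blocks. For each part $V_i$, choose a block $j_i$ whose intersection $W_i$ with $V_i$ has at least $\gamma_1k/L\ge\gamma_1k/m$ vertices. Relabel the parts so that $j_1\le\dots\le j_m$. The $m-r+2$ numbers $j_{r-1},\dots,j_m$ take at most $m-r+1$ values, so $j_i=j_{i+1}$ for some $i\ge r-1$. Every choice of one vertex from each of $W_1,\dots,W_{r-2},W_i,W_{i+1}$ is a tied edge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imppart}]
By~\eqref{eq:firstpart} we may assume that $k\le\log^2n$. Put $d=m-r-1$. Lemma~\ref{lem:tied} gives $\Phi(d+2)\log b\ge2ck^r$ with $c=\frac12(\gamma_1/m)^r\log b$. Take $w=\lceil\delta k\rceil$ with $\delta=c/(4C_0)$. Since $k\ge C(\log S)^{1/r}$ and $n$ is large, we have $r\le w\le2\delta k$ and $kd\log\log S=o(k^r)$. Hence
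\[
C_0\Bigl(wk^{r-1}+\frac kw\log S+kd\log\log S\Bigr)\le\Bigl(\frac c2+\frac{C_0}{\delta C^r}+o(1)\Bigr)k^r\le ck^r
\]
when $C$ and $n$ are large. Theorem~\ref{thm:general} bounds the success probability by $\exp(-ck^r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ama} K.~Amano. $k$-Subgraph isomorphism on $\mathrm{AC}^0$ circuits. \emph{Computational Complexity} 19 (2010).

\bibitem{Bea} P.~Beame. Lower bounds for recognizing small cliques on CRCW PRAM's. \emph{Discrete Applied Mathematics} 29 (1990).

\bibitem{CF} N.~Calkin and A.~Frieze. Probabilistic analysis of a parallel algorithm for finding maximal independent sets. \emph{Random Structures \& Algorithms} 1 (1990).

\bibitem{Chu} N.~Chukhin. Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231, 2026.

\bibitem{CRT} D.~Coppersmith, P.~Raghavan, and M.~Tompa. Parallel graph algorithms that are efficient on average. \emph{Information and Computation} 81 (1989).

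\bibitem{DDKMS} A.~Dhawan, N.~U.~Dinh, E.~C.~K{\i}z{\i}lda\u{g}, N.~Maitra, and B.~A.~\c{S}ahin. Algorithmic phase transition for large independent sets in dense hypergraphs. arXiv:2605.05618, 2026.

\bibitem{DKM} A.~Dhawan, E.~C.~K{\i}z{\i}lda\u{g}, and N.~Maitra. Sharp online hardness for large balanced independent sets. arXiv:2508.20785, 2025.

\bibitem{FKPS} R.~Fagin, M.~Klawe, N.~Pippenger, and L.~Stockmeyer. Bounded-depth, polynomial-size circuits for symmetric functions. \emph{Theoretical Computer Science} 36 (1985).

\bibitem{GJW} D.~Gamarnik, A.~Jagannath, and A.~S.~Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063.

\bibitem{GKW} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g}, and L.~Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.

\bibitem{GMZ} D.~Gamarnik, E.~Mossel, and I.~Zadik. Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204, 2023.

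\bibitem{GM} G.~R.~Grimmett and C.~J.~H.~McDiarmid. On colouring random graphs. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 77 (1975).

\bibitem{Has86} J.~H\aa stad. Almost optimal lower bounds for small depth circuits. In \emph{Proceedings of STOC}, 1986.

\bibitem{Has14} J.~H\aa stad. On the correlation of parity and small-depth circuits. \emph{SIAM Journal on Computing} 43 (2014).

\bibitem{IMP} R.~Impagliazzo, W.~Matthews, and R.~Paturi. A satisfiability algorithm for $\mathrm{AC}^0$. In \emph{Proceedings of SODA}, 2012.

\bibitem{Karp} R.~M.~Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976.

\bibitem{LRR} Y.~Li, A.~Razborov, and B.~Rossman. On the $\mathrm{AC}^0$ complexity of subgraph isomorphism. \emph{SIAM Journal on Computing} 46 (2017).

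\bibitem{Lyn} J.~F.~Lynch. A depth-size tradeoff for Boolean circuits with unbounded fan-in. In \emph{Structure in Complexity Theory}, Springer, 1986.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Raz} A.~A.~Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In \emph{Feasible Mathematics II}, Birkh\"auser, 1995.

\bibitem{Ros08} B.~Rossman. On the constant-depth complexity of $k$-clique. In \emph{Proceedings of STOC}, 2008.

\bibitem{RST} B.~Rossman, R.~A.~Servedio, and L.-Y.~Tan. An average-case depth hierarchy theorem for Boolean circuits. In \emph{Proceedings of FOCS}, 2015.

\bibitem{SV} L.~Stockmeyer and U.~Vishkin. Simulation of parallel random access machines by circuits. \emph{SIAM Journal on Computing} 13 (1984).

\end{thebibliography}

\end{document}
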